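# How Much May the Negative Sampler Overfit? A Sharp Condition for Asymptotic Normality of Ranking Noise Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking noise contrastive estimation (R-NCE) fits a conditional energy-based model by ranking each of $n$ observations against $K$ draws from a negative sampler. Singh, Tu and Sindhwani proved asymptotic normality when the sampler is learned from the same data, provided that it has a fixed number of parameters converging at rate $n^{-1/2}$. We replace this hypothesis with a sharp one. For smooth energy models and samplers with bounded density ratios, normality holds whenever $\sqrt n\,\mathfrak R_n=o(K)$, where $\mathfrak R_n$ is the Rademacher complexity of the sampler's log-densities. The sampler may be nonparametric and trained by any rule, and for growing $K$ it need not converge. The condition is also necessary: for every sampler class and every $K\ge1$, once two independent random bits are appended to the data, some training rule produces a bias of order $\mathfrak R_n/K$, up to $O(n^{-3/4})$. Finally, we correct the limiting variance in the earlier theorem and find its exact worst-case ratio to the Cramér–Rao bound. The ratio is $1+\Theta(K^{-2})$ for an inexact sampler and $1$ for an exact one.

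## 1 Introduction

Energy-based models (EBMs) represent multi-modal conditional distributions without normalizing them, which makes them attractive as policies. R-NCE [13] trains such a model by asking it to identify the observed action among $K$ synthetic alternatives. Since poor alternatives carry little information, Singh, Tu and Sindhwani [19] train the sampler alongside the EBM, on the same data.

This reuse has a statistical cost. The density of the sampler enters the objective at the very points to which it was fit, so its overfitting can pass into the EBM. The main theorem of [19, Theorem 4.10] excludes this effect by fixing $K$, fixing the dimension of the sampler, and assuming that its parameters are $\sqrt n$-consistent. These hypotheses are hard to justify for a neural sampler.

In this work we determine how much overfitting R-NCE tolerates. Our contributions are as follows:

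- **The EBM inherits a $1/K$ share of the sampler's complexity:** We prove a finite-sample expansion in which the effect of training the sampler is $O(\mathfrak R_n/K)$. For a sampler of fixed dimension, convergence at any rate gives normality. For $m$ parameters confined to a ball of radius $r$, it is enough that $r\sqrt m=o(K)$. If $K\gg\sqrt n$, the sampler may memorize the data.
- **The condition is necessary, class by class:** We prove a matching lower bound for every sampler class and every $K$. The proof reverses a contraction inequality by means of total positivity. We also exhibit the bias for a well-specified sampler trained by ordinary maximum likelihood.
- **The estimator is more efficient than was stated:** The variance formula of [19] belongs to an estimator whose negatives are drawn once, whereas the estimator defined there averages over them. We treat both. For the second, we determine the optimal efficiency guarantee at every $K$ and every density ratio bound.

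## 2 Related work

**Asymptotics of Noise Contrastive Estimation.** Binary NCE [9] has a well-developed theory, including finite-sample bounds [18], comparisons with Monte Carlo likelihood [17], optimal noise [6], and plug-in noise models of fixed dimension [20]. For the ranking objective, Ma and Collins [13] treat a fixed sampler on finite spaces and bound the efficiency gap by $O(K^{-1/2})$. The closest work is [19], which allows general spaces and a learned sampler. Rademacher bounds for contrastive losses [12, 21] are uniform over the scoring function and keep the negative distribution fixed. We need uniformity over the negative distribution itself.

**Two-Step Estimation.** Reuse of data by a nuisance estimator is usually handled through stochastic equicontinuity [2], sample splitting [8], or stability [7]. For fixed $K$, our sufficient condition is of the first kind. What we add is the factor $1/K$, the reduction to the log-density class alone, and the converse. Our maximum likelihood example is an analogue of the own-observation bias in [5].

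**Importance Resampling.** Olmin et al. [16] identify the R-NCE gradient with one step of contrastive divergence under an importance resampling kernel. They also show that its average over negatives is $K/(K+1)$ times the score when the sampler equals the model. Our exact-sampler case follows quickly from that identity. Reversibility, positivity and gap bounds for the kernel appear in [3], and a Laplace transform proof of positivity appears in [22]. Our efficiency bound combines this viewpoint with Blackwell's comparison of experiments [4] and the matrix Kantorovich argument [14].

## 3 Ranking Noise Contrastive Estimation

### 3.1 Notation

The observations $z_i=(x_i,y_i)$, $i\le n$, are iid. The event $y$ has conditional density $p(y\mid x)>0$ with respect to a measure $\mu$. We write
$$\mathsf P_xf:=\int f(x,y)\,p(y\mid x)\,d\mu(y).$$
The model is $p_\theta(y\mid x)\propto\exp\mathcal E_\theta(x,y)$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$, and $p=p_{\theta_\star}$. The score is $s:=\nabla\log p_{\theta_\star}$ and the Fisher information is $I:=\mathbb E[ss^{\mathsf T}]$. Gradients are taken in $\theta$, and $\mathrm{Id}$ denotes the identity.

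A *sampler* is a conditional density $q$, and $w_q:=p/q$. For negatives $\mathbf y=(y_1,\dots,y_K)$ drawn iid from $q(\cdot\mid x)$, put
$$
\ell_{\theta,q}(x,y_0\mid\mathbf y):=\log\frac{(p_\theta/q)(y_0\mid x)}{\sum_{k=0}^K(p_\theta/q)(y_k\mid x)},\qquad
\bar\ell_{\theta,q}(z):=\mathbb E_{\mathbf y}\,\ell_{\theta,q}(z\mid\mathbf y).
$$
The partition function cancels in $\ell$. Let $L_n(\theta,q):=\frac1n\sum_i\bar\ell_{\theta,q}(z_i)$ and $L(\theta,q):=\mathbb E\,\bar\ell_{\theta,q}(z)$.

### 3.2 Estimators

A *training rule* is any measurable, possibly randomized, choice of a sampler $\hat q$ in a class $\mathcal Q$ from the data $z_1,\dots,z_n$. We study measurable maximizers
$$
\hat\theta_n\in\operatorname*{argmax}_{\theta\in\Theta}L_n(\theta,\hat q),\qquad
\tilde\theta_n\in\operatorname*{argmax}_{\theta\in\Theta}\tilde L_n(\theta),\qquad
\tilde L_n(\theta):=\frac1n\sum_i\ell_{\theta,\hat q}(z_i\mid\mathbf y_i).
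$$
The first is the estimator of [19], an idealization of training with fresh negatives at every pass. In the second, the lists $\mathbf y_i$ are drawn once from $\hat q(\cdot\mid x_i)$, independently given the data and $\hat q$. For a fixed sampler this is the estimator of [13].

Define the operator
$$
A_qf(x,y_0):=f(x,y_0)-\mathbb E_{\mathbf y}\frac{\sum_{k=0}^Kw_q(x,y_k)f(x,y_k)}{\sum_{k=0}^Kw_q(x,y_k)} .
$$
Then $\nabla\bar\ell_{\theta_\star,q}=A_qs$. The limit laws involve the matrices
$$
H_q:=\mathbb E[s\,(A_qs)^{\mathsf T}],\qquad G_q:=\mathbb E[(A_qs)(A_qs)^{\mathsf T}],\qquad V_q:=H_q^{-1}G_qH_q^{-1},
$$
all of which depend on $K$.

**Intuition.** For each fixed $q$, the gradient $A_qs$ has mean zero, so an inaccurate sampler does not bias it. Bias arises when $q$ has seen $y_0$. However, $y_0$ receives only about $w_q(x,y_0)/K$ of the softmax mass, which suggests that the damage shrinks like $1/K$. The difficulty is that $q$ also determines the joint law of all $K$ negatives.

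## 4 Analysis

We work under two assumptions.

**Assumption 4.1 (Regular Model).** The map $\theta\mapsto\mathcal E_\theta(x,y)$ is $\mathcal C^2$. Its gradient and Hessian are bounded, and its Hessian is Lipschitz, uniformly in $(x,y)$. The point $\theta_\star$ is interior, no other parameter gives $p_\theta=p$ almost everywhere, and $I\succ0$.

**Assumption 4.2 (Bounded Ratios).** Every $q\in\mathcal Q$ satisfies $1/W\le w_q\le W$. The class has a countable subset such that every member is a pointwise limit of a sequence from that subset.

The countability condition only makes suprema measurable. The uniform bounds are stronger than the integrability conditions of [19]. On the compact spaces considered there, they hold if the densities are positive and jointly continuous and the energy has three jointly continuous $\theta$-derivatives.

Throughout, $c,C>0$ depend only on the energy model and on $W$. They never depend on $n$, $K$, $\mathcal Q$ or the training rule. With independent uniform signs $\varepsilon_i$, define
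$$
\mathfrak R_n(\mathcal Q):=\mathbb E\sup_{q\in\mathcal Q}\frac1n\sum_{i=1}^n\varepsilon_i\log\frac{q(y_i\mid x_i)}{p(y_i\mid x_i)} .
$$
Proofs are collected in Appendix A.

### 4.1 Asymptotic Convergence

We first compare a trained sampler with a fixed one.

**Theorem 4.3 (Linear Expansion).** *Under Assumptions 4.1 and 4.2, for all $n,K\ge1$, every $q_0\in\mathcal Q$ and every training rule,*
$$
\Big\|\hat\theta_n-\theta_\star-H_{q_0}^{-1}\frac1n\sum_{i=1}^nA_{q_0}s(z_i)\Big\|_{L^2}\le C\Big(\frac{\mathfrak R_n(\mathcal Q)}{K}+n^{-3/4}\Big).
$$

Since the constant is uniform, both the class and the number of negatives may vary with $n$.

**Theorem 4.4 (Asymptotic Normality).** *Let Assumption 4.1 hold, and let deterministic classes $\mathcal Q_n$ satisfy Assumption 4.2 with a common $W$. Suppose that $\mathbb P(\hat q_n\in\mathcal Q_n)\to1$ and*
$$
\sqrt n\,\mathfrak R_n(\mathcal Q_n)=o(K_n).\tag{4.1}
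$$
*Then, for any deterministic $q_n\in\mathcal Q_n$,*
$$
\sqrt n\,V_{q_n}^{-1/2}(\hat\theta_n-\theta_\star)\rightsquigarrow\mathcal N(0,\mathrm{Id}),\qquad
\sqrt n\,H_{q_n}^{1/2}(\tilde\theta_n-\theta_\star)\rightsquigarrow\mathcal N(0,\mathrm{Id}).\tag{4.2}
$$

The class $\mathcal Q_n$ need only contain the samplers that training is likely to produce. Convergence of the sampler therefore enters by localization.

**Corollary 4.5.** *Under Assumptions 4.1 and 4.2 with a common $W$, the limits (4.2) hold in each of the following cases.*

1. *The samplers $q_\xi$ are indexed by a subset of $\mathbb R^{m_n}$, and $\sup|\log q_\xi-\log q_{\xi'}|\le\|\xi-\xi'\|$ for some norm. For deterministic $\xi_n$ and $r_n$, we have $q_n=q_{\xi_n}$, $\mathbb P(\|\hat\xi_n-\xi_n\|\le r_n)\to1$, and*
$$r_n\sqrt{\min(m_n,n)}=o(K_n).$$
2. *The classes are arbitrary and $K_n/\sqrt n\to\infty$.*

The regime of [19] has $m$ and $K$ fixed and sampler error $O_p(n^{-1/2})$. In that regime, case 1 needs only error $o_p(1)$. Whenever (4.1) holds with $K_n\to\infty$, Theorem 4.9 below shows that both estimators attain the Cramér–Rao bound.

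### 4.2 Necessity of the Complexity Condition

A class could be complex only in contexts that carry no information about $\theta$. A converse must therefore be allowed to choose the energy model. One simple construction serves for all classes.

**Definition 4.6 (Lifted Problem).** Append a uniform bit $b\in\{0,1\}$ to the context and a uniform sign $\sigma$ to the event, independent of each other and of $z$. Take the energy $\log p(y\mid x)+\theta\sigma$, with $\theta\in[-1,1]$ and $\theta_\star=0$. Replace each $q\in\mathcal Q$ by
$$
q^+(y,\sigma\mid x,b):=\tfrac12\big[b\,q(y\mid x)+(1-b)\,p(y\mid x)\big].
$$

The lifted problem satisfies both assumptions with the same $W$. By Jensen's inequality, its complexity lies between $\frac12\mathfrak R_n(\mathcal Q)$ and $\mathfrak R_n(\mathcal Q)$. Note that every lifted sampler is exactly correct about $\sigma$, the only coordinate on which $\theta$ acts.

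**Theorem 4.7 (Necessity).** *Let $\mathcal Q$ be any class satisfying Assumption 4.2, and let $n,K\ge1$. In the lifted problem there is a training rule for which*
$$
\min\{\mathbb E\hat\theta_n,\ \mathbb E\tilde\theta_n\}\ \ge\ c\,\frac{\mathfrak R_n(\mathcal Q)}{K}-Cn^{-3/4},
$$
*where $c,C$ depend only on $W$. If a sequence $(\mathcal Q_n,K_n)$ with a common $W$ violates (4.1), then both limits in (4.2) fail under these rules.*

The rule in this theorem is designed to do harm. The next result shows a bias under ordinary likelihood training, which is the training used in [19, Algorithm 1].

**Proposition 4.8 (Maximum Likelihood Sampler).** *Let $x$ be uniform on $[0,1]$, let $y\sim\mathrm{Bernoulli}(1/4)$ be independent of $x$, and let $\mathcal E_\theta(x,y)=\theta y$ with $\Theta=[-2,0]$. Fit $q(1\mid x)$ by maximum likelihood among functions with values in $[1/8,1/2]$ that are constant on $m$ equal bins, using $1/4$ on empty bins. Suppose that $m\to\infty$, $m/n\to0$, and $m/((K+1)\sqrt n)\to\tau<\infty$. Then*
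$$
\sqrt n(\hat\theta_n-\theta_\star)\rightsquigarrow\mathcal N(8\tau/3,\ 16/3).
$$

This sampler is well specified and consistent, with root mean square error $r\asymp\sqrt{m/n}$. The bias appears when $r\sqrt m$ reaches order $K$.

### 4.3 Efficiency

Let $S^*$ be a sum of $K$ iid variables, each equal to $W$ with probability $1/(W+1)$ and to $1/W$ otherwise. Define
$$
\lambda_-:=\mathbb E\frac{S^*}{W+S^*},\qquad\lambda_+:=\frac{KW}{KW+1},\qquad
\Omega_K(W):=\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}.
$$

**Theorem 4.9 (Exact Worst-Case Efficiency).** *Under Assumption 4.1, if $1/W\le w_q\le W$, then*
$$
I^{-1}\preceq V_q\preceq\Omega_K(W)\,I^{-1},\qquad \lambda_+^{-1}V_q\preceq H_q^{-1}\preceq\lambda_-^{-1}I^{-1}.
$$
*For every $K$ and $W$, no constant smaller than $\Omega_K(W)$ is valid for all models and samplers.*

We have $\Omega_K(1)=1$ and $\Omega_1(2)=841/720$. For fixed $W$,
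$$
\Omega_K(W)=1+\frac{(W-1/W)^2}{4K^2}+O(K^{-3}).
$$

**Remark 4.10.** Theorems 4.10 and 4.12 of [19] give the variance of $\hat\theta_n$ as $H_q^{-1}$, which is $(1+1/K)I^{-1}$ at $q=p$. Their proof correctly reaches the sandwich formula $V_q$. Their Proposition C.4 then evaluates the second moment of $\nabla\ell$ in place of that of $\nabla\bar\ell$. By Theorem 4.4, the stated formula is the variance of $\tilde\theta_n$. The variance of $\hat\theta_n$ is strictly smaller, and equals $I^{-1}$ at $q=p$ for every $K$.

## 5 Conclusion

The cost of training the negative sampler on the same data as the EBM is governed by $\mathfrak R_n/K$. A richer sampler can therefore be offset by proportionally more negatives, and in the worst case it must be. Our results assume a realizable model of fixed dimension and two-sided density ratio bounds. Apart from Theorem 4.9, we have not optimized the dependence on $W$. Replacing the ratio bounds with moment conditions remains open.

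## Appendix A: Proofs

Write
$$\kappa:=\mathfrak R_n(\mathcal Q)/K,\qquad\eta:=\kappa+n^{-1/2}.$$
Since $\kappa\le\log W$, we have $\eta\le C$. The functionals of $q$ over which we take suprema are continuous under bounded pointwise convergence of $w_q$. These suprema may thus be restricted to the countable subclass.

### A.1 Preliminaries

Fix $x$ and $q$, and omit them where convenient. Let $S_j$ be a sum of $j$ iid copies of $w(y')$ with $y'\sim q$. Then $\mathbb ES_j=j$ and $j/W\le S_j\le jW$. Define
$$
k(y,y'):=\mathbb E\frac{K}{w(y)+w(y')+S_{K-1}},\qquad a_q(y):=\mathbb E\frac{S_K}{w(y)+S_K}.
$$
Let $\bar{\mathbf y}$ be the list obtained by inserting a positive example at a uniform position $D$ among the negatives. By Bayes' rule, $\mathbb P(D=j\mid\bar{\mathbf y})\propto w(y_j)$.

**Lemma A.1 (Spectrum).** *We have*
$$
A_qf(y)=\int k(y,y')\,(f(y)-f(y'))\,p(y')\,d\mu(y'),\qquad a_q(y)=\int k(y,y')\,p(y')\,d\mu(y').\tag{A.1}
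$$
*Thus $A_q$ is self-adjoint on $L^2(\mathsf P_x)$ and annihilates constants. If $\mathsf P_xf=0$, then*
$$
\lambda_-\mathsf P_xf^2\ \le\ \mathsf P_x(fA_qf)=\mathbb E\operatorname{Var}(f(y_D)\mid\bar{\mathbf y})\ \le\ \lambda_+\mathsf P_xf^2.\tag{A.2}
$$

*Proof.* By exchangeability of the negatives,
$$A_qf(y)=K\,\mathbb E\frac{w(y_1)(f(y)-f(y_1))}{w(y)+w(y_1)+S_{K-1}}.$$
Since $wq=p$, this gives the first formula in (A.1), and the second is obtained in the same way. The identity in (A.2) holds because
$$\mathsf P_x(fA_qf)=\mathbb E\big[f(y_D)\big(f(y_D)-\mathbb E[f(y_D)\mid\bar{\mathbf y}]\big)\big].$$

The kernel $k(y,y')=K\int_0^\infty e^{-tw(y)}e^{-tw(y')}\,\mathbb Ee^{-tS_{K-1}}\,dt$ is positive semidefinite. Hence $\mathsf P_x(fA_qf)\le\mathsf P_x(a_qf^2)$. Jensen's inequality gives $a_q\le K/(K+w)\le\lambda_+$.

For the lower bound, the case $W=1$ is immediate from (A.1), so let $W>1$. Attach to $y\sim q$ a label $\omega\in\{1/W,W\}$ with $\mathbb E[\omega\mid y]=w(y)$. Call the joint law $q^*$, and put $p^*:=\omega q^*$. The $y$-marginal of $p^*$ is $p$, and $q^*(\omega=W)=1/(W+1)$.

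Revealing the labels can only decrease the expected conditional variance in (A.2). It therefore suffices to bound the operator $A^*$ of the pair $(p^*,q^*)$, whose kernel $k^*$ and function $a^*$ depend only on labels. Write $f=f_1+f_2$ with $f_2=\mathbb E_{p^*}[f\mid\omega]$. By (A.1),
$$A^*f_1=a^*(\omega)f_1,\qquad A^*f_2=k^*(W,1/W)f_2.$$
The cross terms in $\langle f,A^*f\rangle$ vanish. Finally, $a^*(1/W)\ge a^*(W)=\lambda_-$, and $k^*(W,1/W)\ge\mathbb E_{p^*}k^*(W,\omega)=\lambda_-$. ∎

Since $\lambda_-\ge1/(1+W^2)$ and $\mathsf P_xs=0$, the eigenvalues of $H_q$, $G_q$ and $V_q$ lie in $[c,C]$.

For a uniformly bounded family $f=(f_q)_{q\in\mathcal Q}$ of functions of $z$, write $\mathfrak R(f):=\mathbb E\sup_q\frac1n\sum_i\varepsilon_if_q(z_i)$. This functional is sublinear. It is unchanged by a change of sign, or by adding a function that does not depend on $q$.

**Lemma A.2 (Rademacher Rules).**

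1. *If $|f_q-f_{q'}|^2\le\sum_j|f^j_q-f^j_{q'}|^2$ pointwise for all $q,q'$, with a countable sum, then $\mathfrak R(f)\le\sqrt2\sum_j\mathfrak R(f^j)$.*
2. *$\mathfrak R(\mathsf P_xf)\le\mathfrak R(f)$.*
3. *For $q_0\in\mathcal Q$, we have $\mathbb E\sup_q\frac1n\sum_i|f_q-f_{q_0}|(z_i)\le C\sqrt n\,\mathfrak R(f)$.*

*Proof.* Under the hypothesis of rule 1, Maurer's inequality [15] states that
$$\mathbb E\sup_q\sum_i\varepsilon_if_q(z_i)\le\sqrt2\,\mathbb E\sup_q\sum_{i,j}\varepsilon_{ij}f_q^j(z_i)$$
for independent signs $\varepsilon_{ij}$. Split the last supremum over $j$. Rule 2 is Jensen's inequality given the contexts and signs.

For rule 3, fix the data and a sampler $q$, and put $\delta_i=(f_q-f_{q_0})(z_i)$. Restricting the supremum to $\{q,q_0\}$ and applying Khintchine's inequality gives
$$
\mathbb E_\varepsilon\sup_{q'}\sum_i\varepsilon_if_{q'}(z_i)\ge\tfrac12\mathbb E_\varepsilon\Big|\sum_i\varepsilon_i\delta_i\Big|\ge c\|\delta\|_2\ge cn^{-1/2}\|\delta\|_1 .
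$$
Take the supremum over $q$, and then the expectation. ∎

By rule 1, $c\,\mathfrak R_n(\mathcal Q)\le\mathfrak R(w)\le C\,\mathfrak R_n(\mathcal Q)$. We will also use the function
$$
\chi_t(v):=\frac{1-e^{-tv}}{v}=\int_0^te^{-rv}\,dr,\qquad|\partial_v^j\chi_t(v)|\le t^{j+1}.
$$

### A.2 Asymptotic Convergence

The following lemma is the source of the factor $1/K$. A Laplace transform reduces the dependence on the law of the $K$ negatives to two scalar averages.

**Lemma A.3 (Contraction).** *For every $\theta\in\Theta$ and $j\le d$, we have $\mathfrak R(\partial_j\bar\ell_{\theta,\cdot})\le C\kappa$.*

*Proof.* Put $\rho=p_\theta/p$, $v=\rho w_q$ and $g=\partial_j\log p_\theta$. The functions $\rho$, $1/\rho$ and $g$ are bounded, and $\mathsf P_x(\rho g)=0$. In particular $v\in[1/U,U]$ for a constant $U$. Define
$$
\phi_t:=\mathbb E_qe^{-tv}=1-\mathsf P_x[\rho\,\chi_t(v)],\qquad
\psi_t:=\mathbb E_q[vge^{-tv}]=\mathsf P_x[\rho g\,(e^{-tv}-1)].
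$$
Then $0\le\phi_t\le e^{-t/U}$ and $|\psi_t|\le Ct$. By rules 1 and 2,
$$
\mathfrak R(v)\le C\,\mathfrak R(w),\qquad\mathfrak R(\phi_t)\le Ct^2\,\mathfrak R(w),\qquad\mathfrak R(\psi_t)\le Ct\,\mathfrak R(w).\tag{A.3}
$$

We have $\partial_j\ell=g(y_0)-\sum_kv(y_k)g(y_k)/\sum_kv(y_k)$. Apply $1/T=\int_0^\infty e^{-tT}dt$ to the denominator and use the independence of the negatives:
$$
\partial_j\bar\ell_{\theta,q}=g-\int_0^\infty\Lambda_t(v,\phi_t,\psi_t)\,dt,\qquad
\Lambda_t(v,\phi,\psi):=e^{-tv}\big(vg\,\phi^K+K\psi\,\phi^{K-1}\big).
$$
Let $E_t=e^{-Kt/(2U)}$, and consider the box $[1/U,U]\times[0,e^{-t/U}]\times[-Ct,Ct]$. There $e^{-tv}\phi^{K-1}\le E_t$, and also $e^{-tv}\phi^{K-2}\le E_t$ if $K\ge2$. Hence on the box
$$
|\partial_v\Lambda_t|\le C(1+Kt)^2E_t,\qquad|\partial_\phi\Lambda_t|\le CK(1+Kt)E_t,\qquad|\partial_\psi\Lambda_t|\le KE_t .
$$
The mean value theorem, rule 1 and (A.3) now give
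$$\mathfrak R\big(\Lambda_t(v,\phi_t,\psi_t)\big)\le C(1+Kt)^3E_t\,\mathfrak R(w).$$
The integral of the right side over $t$ is at most $C\,\mathfrak R(w)/K$. Sublinearity finishes the proof. ∎

**Lemma A.4 (Linearization).** *Let $F$ be either $L_n(\cdot,\hat q)$ or $\tilde L_n$, with maximizer $\check\theta$. Then*
$$
\|\check\theta-\theta_\star-H_{\hat q}^{-1}\nabla F(\theta_\star)\|_{L^2}\le C\eta^{3/2},\qquad\|\check\theta-\theta_\star\|_{L^2}\le C\eta .
$$

*Proof.* **Population objective.** Derivatives of a log-sum-exp are expressed through moments under its softmax weights. The gradient, the Hessian and the Hessian's Lipschitz constant of $\ell$ are therefore at most $C$, for all $K$ and $q$. At $\theta_\star$ the softmax weights are the posterior of $D$. Hence, by (A.2),
$$
\nabla L(\theta_\star,q)=0,\qquad\nabla^2L(\theta_\star,q)=-\mathbb E\operatorname{Cov}(s(y_D)\mid x,\bar{\mathbf y})=-H_q .
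$$
For $|X|\le C$ we have $\log\mathbb Ee^X-\mathbb EX\ge c\operatorname{Var}X$. With $f=\mathcal E_\theta-\mathcal E_{\theta_\star}$, this and (A.2) give
$$
\begin{aligned}
L(\theta_\star,q)-L(\theta,q)&=\mathbb E\big[\log\mathbb E(e^{f(y_D)}\mid x,\bar{\mathbf y})-f(y_D)\big]\\
&\ge c\,\mathbb E\operatorname{Var}(f\mid x)\ \ge\ c\|\theta-\theta_\star\|^2 .
\end{aligned}\tag{A.4}
$$
The last step uses $I\succ0$ near $\theta_\star$, and identifiability and compactness elsewhere.

**Empirical error.** Fix $q_0\in\mathcal Q$ and let
$$
Z(\theta):=\sup_q\big\|\nabla(L_n-L)(\theta,q)-\nabla(L_n-L)(\theta,q_0)\big\|.
$$
Symmetrization and Lemma A.3 give $\mathbb EZ(\theta)\le C\kappa$. Here absolute values cost only a factor of two, since the class of increments contains zero.

For independent centered Banach-valued $X_i$ with $\|X_i\|\le B$, the Hoffmann-Jørgensen inequality [11, Theorem 6.20] gives $\|\sum_iX_i\|_{L^8}\le C(\mathbb E\|\sum_iX_i\|+B)$. Thus
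$$
\|Z(\theta)\|_{L^8}\le C(\kappa+1/n).\tag{A.5}
$$
Both $\nabla(L_n-L)(\theta,q_0)$ and $\nabla\tilde L_n(\theta)-\nabla L_n(\theta,\hat q)$ are averages of bounded, centered, independent vectors, the latter conditionally on the data and $\hat q$. Consequently $\Phi:=F-L(\cdot,\hat q)$ satisfies
$$\|\nabla\Phi(\theta)\|_{L^8}\le C\eta\quad\text{for each fixed }\theta.$$
Let $Y:=\|\nabla^2\Phi(\theta_\star)\|$. Finite differences with step $h$ give $\|Y\|_{L^8}\le C(\eta/h+h)$. Taking $h$ to be a small constant times $\sqrt\eta$ yields $\|Y\|_{L^8}\le C\sqrt\eta$.

**Localization.** For a small constant $\delta$, let $\mathcal G$ be the event that $Y\le\delta$ and $\sup_\theta\|\nabla\Phi(\theta)\|\le\delta$. Since $\nabla\Phi$ is $C$-Lipschitz, a finite net and Markov's inequality give $\mathbb P(\mathcal G^c)\le C\eta^4$.

Put $u=\check\theta-\theta_\star$. On $\mathcal G$, optimality and (A.4) give
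$$c\|u\|^2\le\Phi(\check\theta)-\Phi(\theta_\star)\le\delta\|u\|.$$
So $\|u\|\le\delta/c$, and $\check\theta$ is interior. Expanding $\nabla F(\check\theta)=0$ gives
$$
\|\nabla F(\theta_\star)-H_{\hat q}u\|\le Y\|u\|+C\|u\|^2 .
$$
For small $\delta$ this implies $\|u\|\le C\|\nabla F(\theta_\star)\|=C\|\nabla\Phi(\theta_\star)\|$. By Hölder's inequality, the right side of the last display has $L^2$ norm at most $C\eta^{3/2}$ on $\mathcal G$. All quantities in the lemma are bounded, so $\mathcal G^c$ contributes at most $C\eta^2$. Both claims follow. ∎

*Proof of Theorem 4.3.* Since $\nabla L(\theta_\star,q)=0$ for all $q$,
$$\|\nabla L_n(\theta_\star,\hat q)-\nabla L_n(\theta_\star,q_0)\|\le Z(\theta_\star).$$
By rule 3 and Lemma A.3,
$$
\sup_q\|H_q^{-1}-H_{q_0}^{-1}\|\le C\sup_q\mathbb E\|A_qs-A_{q_0}s\|\le C\sqrt n\,\kappa.\tag{A.6}
$$
Also $\|\nabla L_n(\theta_\star,q_0)\|_{L^2}\le Cn^{-1/2}$. By (A.5) and (A.6), replacing $\hat q$ by $q_0$ in the linear term of Lemma A.4 costs at most $C(\kappa+1/n)$ in $L^2$. Finally, $\eta^{3/2}\le C(\kappa+n^{-3/4})$. ∎

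*Proof of Theorem 4.4.* Write $q_0=q_n$, and redefine $\hat q_n$ to be $q_0$ when it falls outside $\mathcal Q_n$. This does not affect the limit laws. By (4.1), $\sqrt n\,\kappa\to0$. The first limit then follows from Theorem 4.3 and Lindeberg's theorem for bounded summands.

For the second, write
$$\nabla\tilde L_n(\theta_\star)=\nabla L_n(\theta_\star,\hat q)+\frac1n\sum_i\zeta_i,\qquad
\zeta_i:=\nabla\ell_{\theta_\star,\hat q}(z_i\mid\mathbf y_i)-A_{\hat q}s(z_i).$$
Given the data and $\hat q$, couple each negative maximally and independently with a draw from $q_0(\cdot\mid x_i)$. This defines lists $\mathbf y_i^0$, and corresponding vectors $\zeta_i^0$ computed with $q_0$. The pairs $(z_i,\mathbf y_i^0)$ are iid. The differences $\zeta_i-\zeta_i^0$ are conditionally independent and centered.

We bound $B:=\frac1n\sum_i\mathbb E\|\zeta_i-\zeta_i^0\|^2$ in two ways. First, replacing one negative changes $\nabla\ell$ by at most $C/K$. The Efron–Stein inequality gives $B\le C/K$.

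Second, put $h=|w_{\hat q}-w_{q_0}|$. The two lists for observation $i$ differ with conditional probability at most $CK\,\mathsf P_{x_i}h$. When they agree, the two gradients differ by at most $C$ times the average of $h$ over the $K+1$ candidates. As the gradients are bounded,
$$
B\le CK\,\mathbb E\,\frac1n\sum_i\big(h(z_i)+\mathsf P_{x_i}h\big)\le CK\sqrt n\,\mathfrak R(w)\le CK^2\sqrt n\,\kappa .
$$
The middle step bounds each term by a supremum over $q$ and uses rule 3, with Jensen's inequality for the second term.

Combining the two bounds, $B^3\le CK^{-2}\cdot K^2\sqrt n\,\kappa\to0$. Lemma A.4, (A.5) and (A.6) now give
$$
\sqrt n(\tilde\theta_n-\theta_\star)=H_{q_0}^{-1}n^{-1/2}\sum_i\nabla\ell_{\theta_\star,q_0}(z_i\mid\mathbf y_i^0)+o_p(1).
$$
The summands are iid, bounded and centered, with covariance $H_{q_0}$ by (A.2). Lindeberg's theorem applies again. ∎

*Proof of Corollary 4.5.* In case 1, let $\mathcal Q_n$ consist of the samplers with $\|\xi-\xi_n\|\le r_n$. Their log-densities have sup-norm covering numbers at most $(3r_n/\delta)^{m_n}$ for $\delta\le r_n$. Dudley's entropy integral gives $\mathfrak R_n(\mathcal Q_n)\le Cr_n\sqrt{m_n/n}$, and trivially $\mathfrak R_n(\mathcal Q_n)\le r_n$. In case 2, use $\mathfrak R_n\le\log W$. ∎

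### A.3 Necessity of the Complexity Condition

We need a converse to Lemma A.3. The value $a_q(x,y)$ is a monotone function of $w_q(x,y)$, but that function depends on all of $q(\cdot\mid x)$. We must show that the two dependences cannot cancel.

We use the following form of Fredholm's theorem [1, Section 3.4]. Let $M$ be a bounded measurable kernel and $\nu$ a finite measure on a compact interval $J$. Suppose that
$$
\mathsf D:=1+\sum_{j\ge1}\frac1{j!}\int\det[M(u_i,u_l)]_{i,l\le j}\,d\nu^{\otimes j}\ne0 .
$$
Then $f\mapsto f+\int M(\cdot,v)f(v)\,d\nu(v)$ is invertible on bounded measurable functions. Its inverse is $f\mapsto f-\int R(\cdot,v)f(v)\,d\nu(v)$, where
$$
\|R\|_\infty\le|\mathsf D|^{-1}\sum_{j\ge0}\frac{(j+1)^{(j+1)/2}}{j!}\|M\|_\infty^{j+1}\nu(J)^j.\tag{A.7}
$$

**Lemma A.5 (Reverse Contraction).** *For every $K\ge1$, we have $\mathfrak R(a)\ge c\kappa$, where $c$ depends only on $W$.*

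*Proof.* We may assume $W>1$. Put $\beta_q:=K(1-a_q)$. It suffices to show that $\mathfrak R(w)\le C\,\mathfrak R(\beta)$. Fix $x$ and two samplers, labeled 1 and 2.

**Reduction to link functions.** Let $\phi_i(t):=1-\mathsf P_x\chi_t(w_i)$ and
$$
\Gamma_i(u):=K\,\mathbb E_{q_i}\frac{u}{u+S_K}=K\int_0^\infty ue^{-tu}\phi_i(t)^K\,dt .
$$
Then $\beta_i=\Gamma_i(w_i)$. On $J:=[W^{-3},W^3]$, the bounds $K/W\le S_K\le KW$ give
$$0\le\Gamma_i\le W^4,\qquad c\le\Gamma_i'\le C,\qquad|\Gamma_i''|+|\Gamma_i'''|\le C.$$
They also give $\Gamma_2(W^{-3})\le\beta_1\le\Gamma_2(W^3)$, so $\tilde w:=\Gamma_2^{-1}(\beta_1)$ lies in $J$. Let $\Delta:=\Gamma_1-\Gamma_2$. Comparing $w_1$ and $w_2$ with $\tilde w$, we obtain
$$
|w_1-w_2|\le C\big(|\beta_1-\beta_2|+\sup_J|\Delta|\big).\tag{A.8}
$$

**An integral equation.** Put $\Psi:=\sum_{j=0}^{K-1}\phi_1^j\phi_2^{K-1-j}$ and
$$
N(u,v):=K\int_0^\infty ue^{-tu}\Psi(t)\chi_t(v)\,dt,\qquad M:=-\partial_vN .
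$$
For $u\in J$ we have $0\le e^{-tu}\Psi(t)\le Ke^{-Kt/W^3}$. Hence $|\partial_v^jN|\le C$ on $J^2$ for $0\le j\le3$. From $\phi_1^K-\phi_2^K=\Psi\cdot(\phi_1-\phi_2)$ we get
$$
\Delta(u)=\mathsf P_x[N(u,w_2)-N(u,w_1)]=f(u)+\mathsf P_x\int_{\tilde w}^{w_1}M(u,v)\,dv,
$$
where $f(u):=\mathsf P_x[N(u,w_2)-N(u,\tilde w)]$.

Recall that $\Gamma_1(w_1)=\Gamma_2(\tilde w)$. If $\tilde w<v<w_1$, then
$$
-\Delta(v)=[\Gamma_2(v)-\Gamma_2(\tilde w)]+[\Gamma_1(w_1)-\Gamma_1(v)]\ge c\,(w_1-\tilde w).
$$
Likewise $\Delta(v)\ge c\,(\tilde w-w_1)$ if $w_1<v<\tilde w$. Define, with $0/0=0$,
$$
\nu(dv):=\frac{\mathsf P_x(v\text{ lies strictly between }w_1\text{ and }\tilde w)}{|\Delta(v)|}\,dv .
$$
These lower bounds on $|\Delta|$ and Fubini's theorem give $\nu(J)\le1/c$. In both cases the sign of $\Delta$ is opposite to the orientation of $\int_{\tilde w}^{w_1}$. Therefore
$$
\Delta(u)+\int_JM(u,v)\Delta(v)\,d\nu(v)=f(u),\qquad u\in J.\tag{A.9}
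$$

**Total positivity.** The kernel factors as
$$
M(u,v)=Ku\int_0^\infty\!\!\int_0^\infty e^{-ut}\,\Psi(t)\,\mathbf 1\{r\le t\}\,r\,e^{-rv}\,dr\,dt .
$$
Let $u_1<\dots<u_j$. Two applications of the integral Cauchy–Binet formula [10] express $\det[M(u_i,u_l)]$ as an integral of
$$
\det[e^{-u_it_l}]\ \det[\mathbf 1\{r_l\le t_i\}]\ \det[e^{-r_iu_l}]
$$
against a nonnegative measure on increasing tuples $t$ and $r$. The outer factors are generalized Vandermonde determinants, each of sign $(-1)^{j(j-1)/2}$. The middle factor is $0$ or $1$.

The determinant is thus nonnegative, and it is symmetric in the $u_i$. It follows that $\mathsf D\ge1$. The series in (A.7) converges for all values of $\|M\|_\infty$ and $\nu(J)$, and both are at most $C$. Hence (A.9) implies
$$
\sup_J|\Delta|\le C\sup_J|f|.\tag{A.10}
$$

**Fourier expansion.** We have $f(u)=\mathsf P_x[h_u(\beta_2)-h_u(\beta_1)]$, where $h_u:=N(u,\Gamma_2^{-1}(\cdot))$. This function has $\mathcal C^3$ norm at most $C$ on $\Gamma_2(J)\subset[0,W^4]$. Extend it by its cubic Taylor polynomials at the endpoints. Then multiply by a fixed smooth cutoff, equal to one on $[0,W^4]$ and supported in $(-1,W^4+1)$, and extend periodically.

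Let $e_1,e_2,\dots$ be the nonconstant sines and cosines of period $W^4+2$, ordered by frequency. They depend only on $W$, and $e_j$ is $Cj$-Lipschitz. By Parseval's identity, the coefficients $c_j$ of $h_u$ satisfy $\sum_jj^6c_j^2\le C$. The constant term cancels in $f(u)$. The Cauchy–Schwarz inequality, (A.8) and (A.10) give
$$
|w_1-w_2|^2\le C\Big(|\beta_1-\beta_2|^2+\sum_{j\ge1}j^{-6}\,\big|\mathsf P_xe_j(\beta_1)-\mathsf P_xe_j(\beta_2)\big|^2\Big).
$$
This holds at every $z$ and for every pair of samplers. By rules 1 and 2,
$$
\mathfrak R(w)\le C\,\mathfrak R(\beta)+C\sum_jj^{-3}\,\mathfrak R(e_j(\beta))\le C\Big(1+\sum_jj^{-2}\Big)\mathfrak R(\beta).\qquad∎
$$

*Proof of Theorem 4.7.* In the lifted model, $s=\sigma$ and the conditional variance in (A.4) is $\theta^2$. The constants of Lemma A.4 therefore depend only on $W$. By (A.1),
$$A_{q^+}s=\sigma a_q^+,\qquad a_q^+:=b\,a_q+(1-b)\frac K{K+1}.$$
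Write $H_q^+:=\mathbb Ea_q^+\in[c,1]$ and
$$
T(q):=\frac{\nabla L_n(0,q^+)}{H^+_q}=\frac1n\sum_i\sigma_i\frac{a_q^+(z_i,b_i)}{H^+_q}.
$$

**The training rule.** The $\sigma_i$ act as Rademacher signs in $\mathbb E\sup_qT(q)$. By Jensen's inequality we may discard the terms with $b_i=0$, and then replace each $b_i$ by its mean. Thus $\mathbb E\sup_qT\ge\frac12\mathfrak R(a/H^+)$. Discarding the terms with $b_i=1$ instead gives $\mathbb E\sup_qT\ge\frac14\mathfrak R(1/H^+)$.

Now $a$ is a Lipschitz function of the pair $(a/H^+,1/H^+)$. Rule 1 and Lemma A.5 therefore give $\mathbb E\sup_qT\ge c\kappa$.

Enumerate the countable subclass, starting from a member $q_0$. Let $\hat q$ be the first member for which $T(q)-T(q_0)$ is at least half of its supremum. Since $\mathbb ET(q_0)=0$,
$$
T(\hat q)\ge T(q_0),\qquad\mathbb ET(\hat q)\ge c\kappa.\tag{A.11}
$$

**The bias.** Let $F$ and $\check\theta$ be as in Lemma A.4. For both objectives, the conditional mean of $F'(0)$ given the data is $H^+_{\hat q}T(\hat q)$. Hence
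$$\mathbb E\check\theta\ge c\kappa-C\kappa^{3/2}-Cn^{-3/4}.$$
This proves the bound when $\kappa\le\kappa_0$, for a small constant $\kappa_0$.

Suppose that $\kappa>\kappa_0$. We have $|F'(0)|\le2$ and $-1\le F''\le0$. Moreover, $-\ell''$ is the softmax variance of $K+1$ signs, with weights at least $c/(K+1)$. It is therefore at least $c$ times the fraction of discordant pairs among these signs. That fraction has conditional mean $1/2$ given the data.

By Hoeffding's inequality, $F''\le-c$ on $[-1,1]$ outside an event of probability $e^{-cn}$. When this holds, the bounds on $F''$ imply
$$\check\theta\ge\tfrac12F'(0)_+-C\,F'(0)_-.$$
Also $\mathbb E|F'(0)-H^+_{\hat q}T(\hat q)|\le Cn^{-1/2}$, and (A.11) gives $\mathbb ET(\hat q)_-\le\mathbb E|T(q_0)|\le Cn^{-1/2}$. Thus $\mathbb E\check\theta\ge c\kappa-Cn^{-1/2}$. This suffices, because $Cn^{-1/2}\le c\kappa_0/2+C'n^{-3/4}$ for a constant $C'$.

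**Failure of normality.** If (4.1) fails, pass to a subsequence along which $\sqrt n\,\kappa\to\tau\in(0,\infty]$. Recall that $\|\check\theta\|_{L^2}\le C\eta$.

If $\tau<\infty$, the statistics in (4.2) are bounded in $L^2$, while their means are eventually bounded away from zero. Uniform integrability excludes a centered limit.

If $\tau=\infty$, then eventually $\mathbb E\check\theta_+\ge c\kappa$ and $\mathbb E\check\theta^2\le C\kappa^2$. The Paley–Zygmund inequality gives $\mathbb P(\check\theta\ge c\kappa/2)\ge c'>0$, so the statistics are not tight. ∎

*Proof of Proposition 4.8.* Here $W=2$. Put $\pi=1/4$, so that $s=y-\pi$ and $I=3/16$. Let $n_j$ be the count in bin $j$, and let $d_j$ be the mean of $y-\pi$ in that bin, with $d_j=0$ if it is empty. The fitted value $\hat\xi_j$ is $\pi+d_j$ clipped to $[1/8,1/2]$. Therefore $|\hat\xi_j-\pi|\le|d_j|$ and $\hat\xi_j-\pi=d_j+O(d_j^2)$. Binomial moment bounds give
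$$
\mathbb E[|d_j|^r\mid n_j]\le C(1+n_j)^{-r/2}\quad(1\le r\le4),\qquad\mathbb E(1+n_j)^{-1}\le m/n.\tag{A.12}
$$

With probability tending to one, the fitted sampler thus lies in the class
$$\mathcal Q_n=\{\xi:\|\xi-\pi\mathbf 1\|_2\le m\log n/\sqrt n\}.$$
Rule 1 and the Cauchy–Schwarz inequality give $\mathfrak R_n(\mathcal Q_n)\le Cm\log n/n$. Hence $\eta=O(\log n/\sqrt n)$, and the remainder in Lemma A.4 is $o_p(n^{-1/2})$.

In a bin with parameter $\xi$, (A.1) gives $A_qs=\lambda(\xi)s$, where $\lambda(\xi)=\mathbb E[K/X]$ and $X=w(0)+w(1)+S_{K-1}$. We have $X\ge cK$, $\operatorname{Var}X\le CK(\xi-\pi)^2$, and
$$\mathbb EX=K+1-\tfrac83(\xi-\pi)+O((\xi-\pi)^2).$$
The identity $\mathbb E[1/X]-1/\mathbb EX=\mathbb E[(X-\mathbb EX)^2/X]/(\mathbb EX)^2$ then yields, uniformly in $K$,
$$
\lambda(\xi)=\frac K{K+1}\Big(1+\frac{8(\xi-\pi)}{3(K+1)}\Big)+O\Big(\frac{(\xi-\pi)^2}{K}\Big).
$$
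It follows that $H_{\hat q}=\frac Im\sum_j\lambda(\hat\xi_j)=\frac K{K+1}I+o_p(1)$, and that
$$
\nabla L_n(\theta_\star,\hat q)=\frac K{K+1}\Big(\frac1n\sum_i(y_i-\pi)+\frac{8\sum_jn_jd_j^2}{3(K+1)n}\Big)+O\Big(\frac{\sum_jn_j|d_j|^3}{Kn}\Big).
$$
Given the counts, the variables $n_jd_j^2$ are independent, with means $I\,\mathbf 1\{n_j>0\}$ and bounded variances. Together with (A.12), this shows that $\sum_jn_jd_j^2=mI+o_p(m)$ and $\sum_jn_j|d_j|^3=o_p(m)$. Therefore
$$\sqrt n(\hat\theta_n-\theta_\star)=I^{-1}n^{-1/2}\sum_i(y_i-\pi)+8\tau/3+o_p(1),$$
and the central limit theorem completes the proof. ∎

### A.4 Efficiency

*Proof of Theorem 4.9.* After a linear change of parameters we may assume $I=\mathrm{Id}$. Drop the index $q$. By Lemma A.1, $A$ is self-adjoint with spectrum in $[\lambda_-,\lambda_+]$ on conditionally centered functions. Hence $H\succeq\lambda_-\mathrm{Id}$ and $G\preceq\lambda_+H$, which give the second pair of inequalities.

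The Gram matrix of $(s,As)$ is positive semidefinite, so its Schur complement satisfies $G-H^2\succeq0$. Thus $V\succeq\mathrm{Id}$. Next, $(A-\lambda_-)(\lambda_+-A)\succeq0$ gives $G\preceq(\lambda_++\lambda_-)H-\lambda_+\lambda_-\mathrm{Id}$. Therefore
$$
V\preceq(\lambda_++\lambda_-)H^{-1}-\lambda_+\lambda_-H^{-2}\preceq\Omega_K(W)\,\mathrm{Id},
$$
where the last step maximizes the scalar quadratic.

For sharpness, we may assume $W>1$. Let $x$ be uniform on $\{1,2\}$, and let the event be $(y,\sigma)\in\{0,1\}\times\{\pm1\}$. Under both $p$ and $q$, the sign $\sigma$ is uniform and independent of $(x,y)$. For small $t>0$, assign to $y=1$ the probabilities
$$
q(1\mid1)=\frac1{W+1},\qquad p(1\mid1)=\frac W{W+1},\qquad q(1\mid2)=t,\qquad p(1\mid2)=\frac tW .
$$
The ratio bounds hold. At $y=1$, the function $a_q$ equals $\lambda_-$ in context 1. In context 2 it equals a number $\lambda'$ that tends to $\lambda_+$ as $t\to0$.

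Take the energy $\log p+\theta c_xy\sigma$ with $\theta_\star=0$. Then $s=c_xy\sigma$, and $As=a_qs$ by (A.1). Choose $c_1$ and $c_2$ so that contexts 1 and 2 contribute $\lambda'$ and $\lambda_-$, respectively, to $\mathbb Es^2$. Then
$$I=\lambda'+\lambda_-,\qquad H=2\lambda'\lambda_-,\qquad G=\lambda'\lambda_-(\lambda'+\lambda_-).$$
Hence $VI=(\lambda'+\lambda_-)^2/(4\lambda'\lambda_-)$, which tends to $\Omega_K(W)$ as $t\to0$. ∎
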